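# Optimal Error Exponents for Auditing Good Logistic Models Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit may ask how small a predictive disparity can be among models whose loss is within $\Delta$ of the minimum. The guarantees of Coston, Rambachan and Chouldechova for this problem rely on a classification oracle. We determine how much accuracy survives without the oracle for logistic regression, when $\Delta$ is small and the features have bounded $p$-th moments ($p>2$) relative to the Fisher information. A polynomial-time algorithm finds the smallest training disparity to within $O(\Delta^{\min(p,3)/2})$. Under the Exponential Time Hypothesis, this exponent is optimal for statistical parity and for balance in either class. Lighter tails therefore improve the exponent up to the third moment and no further. Under the same assumptions, the usual relaxation to randomized predictors is harder to approximate: its optimal error has order $\Delta$ for every $p$. The lower bounds hold for well-specified models, even with oracle access to the outcome regression.

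## 1 Introduction

Risk scores in lending and criminal justice are often logistic regressions, and many coefficient vectors typically fit the data almost equally well. An auditor who suspects avoidable disparate impact would like to know whether one of these alternatives treats two groups more evenly than the benchmark.

Coston, Rambachan and Chouldechova [1] pose this as the minimization of a disparity over the *set of good models*. Their algorithm, FaiRS, passes to randomized predictors and repeatedly calls a cost-sensitive classification oracle. With an exact oracle, its error vanishes as the sample grows. Their experiments, which include an audit over logistic regressions, replace the oracle with a heuristic. How accurate can such an audit be when all of its computation is counted?

We answer this question in terms of the loss tolerance $\Delta$. Suppose that the features have bounded $p$-th moments relative to the Fisher information (Assumption 1), and that the Exponential Time Hypothesis (ETH) holds. For a fixed, sufficiently large moment bound and the three parity measures of [1], the best worst-case error attainable in polynomial time has the following order as $\Delta\to0$.

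| Optimization over | $2<p<3$ | $p\ge3$ |
|---|---|---|
| good models | $\Delta^{p/2}$ | $\Delta^{3/2}$ |
| good randomized predictors | $\Delta$ | $\Delta$ |

The first row reflects a Taylor expansion around the fitted model. The linear and quadratic terms of the disparity can be optimized efficiently. The cubic term can encode a hard problem from quantum information, even when the features have light tails.

The second row may be unexpected, since randomization is introduced to make the problem convex. A randomized predictor can place probability of order $\Delta$ on a model far outside the set of good models. Its optimum then depends on distant models, which no local expansion describes.

**Contributions**: Under Assumption 1 and for small $\Delta$, we (1) attain the errors in the table with an eigenvector computation, a convex program and a line search [§4]; (2) prove matching lower bounds under ETH [§5]; (3) extend the algorithm to imputed outcomes, and show under randomized ETH that the guarantees of [1] have no polynomial-time implementation for logistic predictors [§6]; and (4) give a five-dimensional example in which randomization removes a disparity that every good model almost entirely retains [§7].

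## 2 Background and Related Work

### 2.1 Rashomon Effect

Breiman [4] drew attention to the multiplicity of accurate models. Fisher, Rudin and Dominici [5] optimize variable importance over such models, using quadratic programming for linear regression and branch and bound for other convex losses. Dong and Rudin [6] approximate the set of good logistic models by an ellipsoid. We approximate the objective and keep the loss constraint exact. This matters because an error of order $\Delta$ in the boundary can change the disparity by order $\Delta$.

### 2.2 Fair Classification and Fair Regression

FaiRS builds on the oracle reductions of [2, 3]. Other methods replace the disparity with a tractable surrogate [7, 8], or use mixed-integer programs and their relaxations [9, 10].

Two hardness results are closest to ours. Woodworth et al. [11] show, assuming that random XOR formulas are hard to refute, that it is hard to compete with the best linear predictor whose *sign* satisfies equalized odds. Laufer, Raghavan and Barocas [12] prove that finding a less discriminatory classifier on a finite domain is NP-hard, and give an approximation scheme. Our lower bound concerns smooth predictions, light-tailed features and well-specified models, and it rules out approximation schemes. We know of no earlier matching bounds in terms of the loss tolerance.

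### 2.3 Quadratic and Cubic Optimization

Our algorithm borrows the eigenvalue shift that convexifies the trust-region subproblem; see [13]. Our source of hardness is a theorem of Harrow and Montanaro [14], which builds on Aaronson et al. [15]. The link between that theorem and tensor norms is due to [14], and Barak et al. [16] used it to study hypercontractive norms. We also use the fact that a Gaussian quadratic form with small operator norm is nearly Gaussian, a special case of the phenomenon in [17]. The new step is to turn a hard tensor into two light-tailed groups that a linear score can tell apart only when the tensor has large norm.

## 3 Setting and Problem Formulation

The input is a list of records $(x,A,y)$ with rational features $x\in\mathbb R^d$, attribute $A\in\{0,1\}$ and outcome $y\in[0,1]$. We write $\mathbb E$ for the average over records and $|\cdot|$ for the Euclidean norm. Models predict $f_\theta(x)=\sigma(\theta\cdot x)$, where $\sigma(z)=1/(1+e^{-z})$. With $\psi(z)=\log(1+e^z)$, their loss is
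$$\operatorname{loss}(\theta)=\mathbb E[\psi(\theta\cdot x)-y\,\theta\cdot x].$$
The benchmark $\theta^*$ minimizes the loss, and $\operatorname{exc}(\theta)=\operatorname{loss}(\theta)-\operatorname{loss}(\theta^*)$ is the excess loss.

### 3.1 Measures of Predictive Disparities

We consider disparities of the form
$$\operatorname{disp}(\theta)=\mathbb E[w f_\theta(x)],$$
where each record has a rational weight $w$ and $\mathbb E|w|\le2$. This includes the difference $\mathbb E[f_\theta\mid\mathcal E_1]-\mathbb E[f_\theta\mid\mathcal E_0]$ for any two events.

**Definition 1.** The three *parity measures* of [1] are statistical parity, with $\mathcal E_a=\{A=a\}$, and balance for the positive and negative class, with $\mathcal E_a=\{A=a,y=1\}$ and $\mathcal E_a=\{A=a,y=0\}$.

### 3.2 Disparities over the Set of Good Models

A model is *good* if $\operatorname{exc}(\theta)\le\Delta$. In the notation of [1], the loss tolerance is $\epsilon=\operatorname{loss}(\theta^*)+\Delta$. A randomized predictor $Q$ is a finitely supported distribution over models. Its excess loss and disparity are averages under $Q$, and it is good if $\operatorname{exc}(Q)\le\Delta$. Define
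$$V=\min_{\theta\text{ good}}\operatorname{disp}(\theta),\qquad V_{\rm rand}=\inf_{Q\text{ good}}\operatorname{disp}(Q).$$
The first is the audit problem posed in [1], and the second is the relaxation that FaiRS solves. Replacing $w$ by $-w$ gives the other end of each range. The *absolute* versions of the two problems minimize $|\operatorname{disp}|$.

**Assumption 1** (with parameters $p>2$ and $K$). The minimizer $\theta^*$ exists, and $H=\mathbb E[\sigma'(\theta^*\cdot x)xx^\top]$ is nonsingular. For all $v$, with $\|v\|=(v^\top Hv)^{1/2}$,
$$\max\Big\{\mathbb E|v\cdot x|^p,\ \tfrac12\mathbb E\big[|w|\,|v\cdot x|^p\big]\Big\}\le K^p\|v\|^p.$$

For a parity measure, this bounds the moments of every linear score, both overall and within the two events. By Hölder's inequality, it also holds for all smaller exponents with the same $K$. Since $\sigma'\le1/4$, it forces $K\ge2$. Throughout, we put
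$$q=\min(p,3),\qquad r=K^{-q/(q-2)}\le 1/K.$$

We use ETH in the form that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [18]. Randomized ETH makes the same assertion for bounded-error algorithms.

## 4 A Second-Order Approach to Optimizing over the Set of Good Models

### 4.1 Computing the Range of Predictive Disparities

Let $b=\mathbb E[w\sigma'(\theta^*\cdot x)x]$ and $G=\mathbb E[w\sigma''(\theta^*\cdot x)xx^\top]$. The second-order expansion of the disparity is
$$T(v)=\operatorname{disp}(\theta^*)+b\cdot v+\tfrac12v^\top Gv.$$
This function need not be convex. We add a term that makes it convex and nearly vanishes on the boundary of the set of good models.

**Algorithm 1.**

1. Compute $\theta^*,H,b,G$ and the smallest $\lambda\ge0$ such that $G+\lambda H\succeq0$.
2. Minimize $\tilde T(v)=T(v)+\lambda(\tfrac12\|v\|^2-\Delta)$ subject to $\operatorname{exc}(\theta^*+v)\le\Delta$.
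3. If $\lambda>0$, take $e\ne0$ with $(G+\lambda H)e=0$ and $b\cdot e\le0$. Move $v$ in direction $e$ until $\operatorname{exc}(\theta^*+v)=\Delta$.
4. Return $\hat\theta=\theta^*+v$.

### 4.2 Error Analysis

**Theorem 1.** Fix $p>2$ and $K$. Suppose Assumption 1 holds and $0<\Delta\le r^2/4$. Algorithm 1, run with finite precision, takes polynomial time and returns a good model satisfying
$$\operatorname{disp}(\hat\theta)\le V+K^2(2K)^q\Delta^{q/2},\qquad \operatorname{disp}(\hat\theta)\le V_{\rm rand}+\frac{8K}{r}\Delta.$$
The two absolute problems can be solved in polynomial time with the same respective errors.

The constants do not depend on the dimension. They depend on the group sizes only through $K$.

## 5 Lower Bounds over the Set of Good Models

### 5.1 Hiding a Tensor in Two Groups

For $N\times N$ matrices $B_1,\dots,B_M$, write
$$B(u)=\sum_ju_jB_j,\qquad \operatorname{val}(B)=\max_{|u|=1}\|B(u)\|_{\rm op}.$$
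Call $B$ *normalized* if $\|B(u)\|_F\le|u|$ for all $u$. Under ETH, the value of a normalized tensor is hard to approximate (Lemma 2).

Take independent standard Gaussian vectors $g,h\in\mathbb R^N$. We give group $s\in\{+1,-1\}$ the features
$$\xi_s=\big(g,\ h,\ s\,g^\top B_1h,\ \dots,\ s\,g^\top B_Mh\big).\tag{1}$$
The groups have equal means and covariances, and normalization gives every projection light tails. In direction $v=(v_1,v_2,v_3)$, the third moment is $6s\,v_1^\top B(v_3)v_2$. A large value therefore yields a score that is skewed in opposite directions in the two groups, and the sigmoid converts this skew into a disparity. If the value is small then, after Gaussian noise is added, every score has nearly the same distribution in both groups.

### 5.2 The Optimal Exponents

**Theorem 2.** Let $c=10^{-8}$. Fix $p>2$, a rational $\Delta\in(0,c]$ and a parity measure. Set $\alpha=q/2$ in the *single-model case* and $\alpha=1$ in the *randomized case*. In each case there are a number $d_0\in[c\Delta^\alpha,3c\Delta^\alpha]$ and a deterministic reduction, running in time $2^{\sqrt m\,\mathrm{polylog}\,m}$, from 3-CNF formulas with $m$ clauses to data sets with the following properties.

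1. Assumption 1 holds with $K=6p+12$. The groups have equal size, outcomes are binary, $\mathbb E[y\mid x,A]=f_{\theta^*}(x)\in\{1/3,2/3\}$, and $\operatorname{disp}(\theta^*)=d_0$.
2. If the formula is satisfiable, disparity zero is attained by a good model in the single-model case, and by a good mixture of two models in the randomized case.
3. If it is unsatisfiable, every randomized predictor with excess loss at most $10^{-4}$ has disparity at least $d_0/2$.

Properties 2 and 3 also hold when excess loss is measured by the squared loss $\frac12(y-f_\theta(x))^2$.

**Corollary 1.** Assume ETH. Fix $p>2$, $K\ge6p+12$, a rational $\Delta\in(0,c]$ and a parity measure. On data satisfying Assumption 1, no deterministic polynomial-time algorithm estimates $V$ to within $c\Delta^{q/2}/5$, or $V_{\rm rand}$ to within $c\Delta/5$. Nor can one find a mixture of logistic models whose disparity exceeds the optimum by at most these amounts, even if excess loss $10^{-4}$ is allowed. The same holds for the absolute problems.

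Theorem 1 and Corollary 1 establish the table in §1. We have not optimized the constants.

## 6 Optimizing Over the Set of Good Models Under Selective Labels

When some outcomes are missing, the extrapolation methods of [1] use pseudo-outcomes $\hat y\in[0,1]$ built from an estimate of the outcome regression $\mu(x)$. Algorithm 1 accepts these without change. Let $\operatorname{exc}_\mu$ be the excess over the minimum loss when the outcomes are $\mu(x)$, and let $V_\mu$ be the smallest disparity subject to $\operatorname{exc}_\mu\le\Delta$.

**Theorem 3.** Suppose the weights do not depend on the outcomes, as for statistical parity. Suppose the imputed data satisfy Assumption 1, $0<\Delta\le r^2/16$, and
$$\kappa:=\max_{\|v\|=1}\mathbb E[(\hat y-\mu(x))\,v\cdot x]\le\sqrt\Delta/2.$$
Then Algorithm 1, run on the imputed data, returns $\hat\theta$ with
$$\operatorname{exc}_\mu(\hat\theta)\le\Delta+3\kappa\sqrt\Delta,\qquad \operatorname{disp}(\hat\theta)\le V_\mu+K^2(2K)^q\Delta^{q/2}+8K\kappa.$$

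By Cauchy–Schwarz, $\kappa$ is at most $K$ times the root mean square of $\hat y-\mu(x)$. Better imputation therefore shrinks the last term. The computational error remains even when $\mu$ is known.

**Corollary 2.** Assume randomized ETH and fix $\phi>0$. Consider logistic predictors, squared loss and a parity measure. No polynomial-time learner, given $n$ selectively labelled samples, a feasible tolerance $\epsilon$ and oracle access to $\mu$, has the following guarantee for all populations: with probability at least $2/3$, it returns a mixture of logistic models whose population loss exceeds $\epsilon$, and whose disparity exceeds the randomized optimum, by at most $\mathrm{poly}(d)\,n^{-\phi}$. This holds even if labels are selected by a fair coin and both conditioning events have probability at least $1/5$.

This setting satisfies the hypotheses of Theorems 1 and 2 in [1]. The squared loss is bounded and Lipschitz, and thresholded logistic predictors have VC dimension $O(d)$. Under randomized ETH, the oracle in those theorems therefore cannot be replaced by an efficient procedure for this class.

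## 7 Application: Interpreting a Randomized Audit

The relaxation also affects what an audit establishes. The next statement needs no complexity assumption.

**Proposition 1.** For each parity measure and every sufficiently small rational $\Delta>0$, there is a data set with $d=5$ that satisfies Assumption 1 with $p=3$ and $K=30$ and has the following properties. The benchmark has disparity $d_0\ge c\Delta$. A good mixture of two models has disparity zero. Every good model has disparity at least $(1-O(\sqrt\Delta))\,d_0$.

On these data, a randomized audit reports that the disparity is entirely avoidable, although no single good model removes more than a vanishing fraction of it.

## 8 Conclusion

Under ETH and Assumption 1 with a fixed, sufficiently large moment bound, efficient audits of parity over good logistic models have optimal error of order $\Delta^{\min(p,3)/2}$. The randomized relaxation has optimal error of order $\Delta$. These are worst-case statements in growing dimension. In the hard instances the two groups nearly agree in their first two moments, and many real data sets may be easier. The optimal constants remain open, as does the question of whether ETH can be weakened to $\mathrm P\ne\mathrm{NP}$.

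## A Proofs of Main Results

The lemmas used here are stated and proved in Appendix B.

### Proof of Theorem 1

We first use exact arithmetic. Put $E_0=(2K\sqrt\Delta)^q$. By Lemma 1(iii), every good model $\theta^*+v$ has $\|v\|\le2\sqrt\Delta$. Since $|\sigma''|\le1/4$, Assumption 1 gives $\lambda\le K^2/2$.

For every good model, Lemma 1(i) gives $\frac12\|v\|^2-\Delta\le E_0/4$. Together with Lemma 1(ii), this yields
$$\tilde T(v)\le\operatorname{disp}(\theta^*+v)+E_0/2+\lambda E_0/4.$$
Step 3 reaches the boundary because the good set is bounded. It does not increase $\tilde T$, since $\tilde T(v+te)=\tilde T(v)+t\,b\cdot e$. Thus $\hat v=\hat\theta-\theta^*$ minimizes $\tilde T$ over the good set. Moreover, either $\lambda=0$ or $\operatorname{exc}(\hat\theta)=\Delta$. In both cases, Lemma 1(i)–(ii) gives
$$\tilde T(\hat v)\ge\operatorname{disp}(\hat\theta)-E_0/2-\lambda E_0/4.$$
Combining these inequalities and using $K\ge2$,
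$$\operatorname{disp}(\hat\theta)\le V+(1+K^2/4)E_0\le V+K^2E_0/2.\tag{2}$$

*Precision.* After an approximate whitening, we may assume $I/2\preceq\mathbb E xx^\top\preceq2I$. Then $I/(2K^2)\preceq H\preceq I/2$, and all features are polynomially bounded. We have $\|\theta^*\|\le1$ because $z^2\sigma'(z)\le1$. Lemma 1(iii) converts accuracy in the loss into accuracy in $\theta^*$, and $H,b,G,\lambda$ depend on $\theta^*$ with polynomially bounded sensitivity. The good set lies between balls of radii $\sqrt\Delta$ and $2\sqrt\Delta$ in $\|\cdot\|$.

The ellipsoid method, an approximate eigenvector and bisection therefore produce, in polynomial time, a good model for which both the suboptimality in $\tilde T$ and $\lambda(\Delta-\operatorname{exc})$ are at most $\Delta^2$. These are the only properties of $\hat\theta$ used in (2). The extra error $2\Delta^2$ is at most $K^2E_0/2$, which proves the first bound.

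*Randomized predictors.* Let $Q$ be good and let $\bar\theta$ be its mean. By convexity, $\bar\theta$ is good. Apply Lemma 1(iv) to each model in the support of $Q$, and then to $\bar\theta$:
$$\operatorname{disp}(Q)\ge\operatorname{disp}(\theta^*)+b\cdot(\bar\theta-\theta^*)-\frac{2K}{r}\Delta\ge\operatorname{disp}(\bar\theta)-\frac{4K}{r}\Delta.$$
Hence $V\le V_{\rm rand}+4K\Delta/r$. The condition $2\sqrt\Delta\le r$ implies $E_0\le4\Delta$, so $K^2E_0\le4K\Delta/r$. This proves the second bound.

*Absolute disparity.* Let $\theta_-$ and $\theta_+$ be the outputs for the weights $w$ and $-w$. If $\operatorname{disp}(\theta_-)\ge0$, return $\theta_-$. If $\operatorname{disp}(\theta_+)\le0$, return $\theta_+$. In either case the bounds above apply. Otherwise the segment between them consists of good models and contains a zero of the disparity, which bisection approximates. Signs need only be determined up to $\Delta^2$, since any good model with absolute disparity at most $2\Delta^2$ may be returned. ∎

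### Proof of Theorem 2

**Parameters.** Put $t_*=10^{-4}$, so that $\Delta\le t_*^2$. In the single-model case with $p<3$, take $R=\lceil t_*/\sqrt\Delta\rceil$ and a rational $\rho\in[R^{-p}/2,R^{-p}]$. In all other cases take $R=\rho=1$. Choose a rational $\gamma\in[4c\Delta^\alpha,8c\Delta^\alpha]$.

Apply Lemma 4(b) with this $R$ and with $\eta=c\Delta^\alpha/4$, obtaining $\tau<1/2$ and an integer $k\ge p+2$. None of these parameters depends on the formula. Let $B$ be the tensor that Lemma 2 produces for this $\tau$.

**The data.** Draw a record as follows.

- Let $A$ be a fair bit and put $s=2A-1$.
- Given $s$, draw $\zeta\in\{\pm1\}$ with mean $s\gamma$. Then draw $y\in\{0,1\}$ with mean $\mu=\frac12+\frac\zeta6$.
- Independently, draw $(\nu,g,h)\in\mathbb R^{2N+M}\times\mathbb R^N\times\mathbb R^N$ from the distribution of Lemma 3, and draw $J\sim\mathrm{Bernoulli}(\rho)$.
- Set $Z=\nu+JR\,\xi_s$, with $\xi_s$ as in (1), and set $x=(1,\zeta,Z)$.

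The probabilities governing $(A,\zeta,y,J)$ are fixed rationals. This distribution is therefore uniform on a list of records that can be written down in time polynomial in the size of $B$.

**Moments.** The model $\theta^*=(0,\log2,0)$ predicts $\mu$, so it minimizes both losses. We have $\mathbb E\zeta=0$, $\mathbb E[Z\mid s,\zeta]=0$ and
$$I\preceq\mathbb E ZZ^\top\preceq(1+\rho R^2)I\preceq2I.\tag{3}$$
Hence $H=\frac29\mathbb E xx^\top\succeq\frac29I$, and $|\theta|\le3\|\theta\|$ for every $\theta=(\theta_0,\theta_1,v)$.

Apply Lemma 4(a) with an even integer in $[p,p+2]$. Conditional on any value of $(s,\zeta,y)$, the $L^p$ norm of $\theta\cdot x$ is at most
$$|\theta_0|+|\theta_1|+(p+1)(1+\rho^{1/p}R)|v|\le(2p+4)|\theta|.$$
This verifies Assumption 1 with $K=6p+12$.

**The disparity.** Let $\pi_a=\mathbb P(\zeta=1\mid\mathcal E_a)$. The difference $\pi_1-\pi_0$ equals $\gamma$ for statistical parity. By Bayes' rule, it equals $8\gamma/(9-\gamma^2)$ for either balance measure. Thus
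$$d_0:=\operatorname{disp}(\theta^*)=(\pi_1-\pi_0)/3\in[c\Delta^\alpha,3c\Delta^\alpha],$$
which completes Property 1.

For a general model, put $\sigma_\pm(z)=\sigma(\theta_0\pm\theta_1+z)$ and $\bar\pi=(\pi_0+\pi_1)/2$. Let $F=\bar\pi\sigma_++(1-\bar\pi)\sigma_-$. Given $A$, the vector $Z$ is independent of $(\zeta,y)$. Therefore
$$\operatorname{disp}(\theta)=S(\theta)+3d_0\,\mathbb E[\sigma_+(v\cdot Z)-\sigma_-(v\cdot Z)],$$
where
$$S(\theta)=\rho\,\mathbb E\big[F(v\cdot\nu+Rv\cdot\xi_+)-F(v\cdot\nu+Rv\cdot\xi_-)\big].$$
Each value of $\zeta$ has probability at least $1/3$ given $(A,Z)$. Hence
$$\mathbb E|\sigma_+(v\cdot Z)-\tfrac23|+\mathbb E|\sigma_-(v\cdot Z)-\tfrac13|\le3\,\mathbb E|f_\theta-\mu|.$$
For either loss, $\mathbb E(f_\theta-\mu)^2\le2\operatorname{exc}(\theta)$. This is an identity for the squared loss and follows from Pinsker's inequality for the logistic loss. We conclude that
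$$|\operatorname{disp}(\theta)-d_0-S(\theta)|\le9d_0\sqrt{2\operatorname{exc}(\theta)}.\tag{4}$$

**Case 1: The formula is unsatisfiable.** Then $\operatorname{val}(B)\le\tau$. The function $F$ is increasing with values in $[0,1]$. Its expectations under two laws therefore differ by at most the uniform distance between their distribution functions. That distance is invariant under positive scaling, so Lemma 4(b) gives $|S(\theta)|\le\eta\le d_0/4$ for every $\theta$.

If $\operatorname{exc}(Q)\le10^{-4}$, averaging (4) and applying Jensen's inequality gives
$$\operatorname{disp}(Q)\ge d_0\big(1-\tfrac14-9\sqrt{2\cdot10^{-4}}\big)\ge d_0/2.$$

**Case 2: The formula is satisfiable.** Then $\operatorname{val}(B)\ge1/2$. Choose $v=(v_1,v_2,v_3)$ with each block of length $1/\sqrt3$ and with $v_1^\top B(v_3)v_2\ge1/(6\sqrt3)$. By Lemma 4(a), the variables $U_s=v\cdot\nu/R+v\cdot\xi_s$ share their first two moments and satisfy
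$$\mathbb EU_+^3-\mathbb EU_-^3\ge1,\qquad \mathbb EU_s^4\le324.$$

Consider $\theta(t)=(0,\log2,tv/R)$ for $0\le t\le t_*$. Since $\sigma'''=\sigma'(1-6\sigma')$ and $\sigma'(\pm\log2)=2/9$, we have $F'''(0)=-2/27$. Also $|\sigma''''|=|\sigma''(1-12\sigma')|\le1/2$. Taylor's theorem gives
$$S(\theta(t))=\rho\,\mathbb E[F(tU_+)-F(tU_-)]\le\rho\Big(-\frac{t^3}{81}+\frac{27}{2}t^4\Big)\le-\frac{\rho t^3}{100}.$$

By (3) and $\psi''\le1/4$, the excess logistic loss of $\theta(t)$ is at most $t^2/R^2$. By Pinsker's inequality, the excess squared loss is no larger. Inequality (4) now yields
$$\operatorname{disp}(\theta(t))\le2d_0-\rho t^3/100.$$
We choose a good predictor in each case.

- *Single model, $p\ge3$.* Take $t=\sqrt\Delta$. The subtracted term is $\Delta^{3/2}/100$.
- *Single model, $p<3$.* Take $t=t_*$. Since $R\le2t_*/\sqrt\Delta$, the subtracted term is at least $t_*\Delta^{p/2}/1600$.
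- *Randomized.* Use $\theta(t_*)$ with probability $\Delta/t_*^2$, and use $\theta^*$ otherwise. The subtracted term averages to $t_*\Delta/100$.

Each of these terms exceeds $6c\Delta^\alpha\ge2d_0$, so the disparity is negative. Decreasing $t$, or the mixing probability, preserves goodness and moves the disparity continuously to $d_0>0$. The disparity therefore passes through zero. ∎

### Proofs of Corollaries 1 and 2

In Theorem 2, the signed or absolute optimum is at most zero for satisfiable formulas and at least $d_0/2$ for unsatisfiable ones. An estimate with error $c\Delta^\alpha/5<d_0/4$ separates these cases. So does evaluating the disparity of a returned predictor, by Property 3. A polynomial-time algorithm would thus decide 3-SAT in time $2^{\sqrt m\,\mathrm{polylog}\,m}=2^{o(m)}$. This proves Corollary 1.

For Corollary 2, take the randomized case of Theorem 2 with $p=3$ and $\Delta=c$, and let the population be uniform on the records. Both conditioning events have probability at least $1/5$. The minimum squared loss is $1/9$, so set $\epsilon=1/9+\Delta$. If the learner measures loss against $\mu$, as in Theorem 2 of [1], set $\epsilon=\Delta$.

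We can sample from this population, hide labels by a fair coin, and evaluate $\mu=\frac12+\frac\zeta6$. With $n=\mathrm{poly}(d)$ samples, both promised errors are below $c\Delta/5$. The returned mixture then has excess loss below $10^{-4}$, and its disparity decides satisfiability, with probability at least $2/3$. ∎

### Proof of Theorem 3

Here $\theta^*$, $\|\cdot\|$ and $\operatorname{exc}$ refer to the imputed data. With outcomes $\mu(x)$, the loss of $\theta^*+v$ minus that of $\theta^*$ equals
$$\operatorname{exc}(\theta^*+v)+\mathbb E[(\hat y-\mu(x))\,v\cdot x].$$
The second term has absolute value at most $\kappa\|v\|$. Since $\kappa\le r/8$, Lemma 1(iii) shows that the displayed function attains its minimum, and that this minimum lies in $[-\kappa^2,0]$. Hence
$$\operatorname{exc}_\mu(\hat\theta)\le\Delta+2\kappa\sqrt\Delta+\kappa^2\le\Delta+3\kappa\sqrt\Delta.$$

Now suppose $\operatorname{exc}_\mu(\theta^*+v)\le\Delta$. Then $\operatorname{exc}(\theta^*+v)-\kappa\|v\|\le\Delta$. If $\|v\|>4\sqrt\Delta$, Lemma 1(iii) would make the left side at least $(\sqrt\Delta-\kappa)\|v\|>2\Delta$. Thus $\|v\|\le4\sqrt\Delta$.

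By convexity, $v'=v/(1+4\kappa/\sqrt\Delta)$ gives a good model for the imputed data, and $\|v-v'\|\le16\kappa$. Assumption 1 and $\sigma'\le1/4$ make the disparity $K/2$-Lipschitz in $\|\cdot\|$. Therefore $V\le V_\mu+8K\kappa$, and Theorem 1 completes the proof. ∎

### Proof of Proposition 1

Use the data from the randomized case of Theorem 2 with $p=3$, $k=6$, $N=M=1$ and $B_1=(1)$. Property 1 holds as before. Case 2 of that proof uses only $\operatorname{val}(B)\ge1/2$, so it provides the mixture with disparity zero.

For small $\Delta$, Lemma 1(iii) shows that a good model $(\theta_0,\theta_1,v)$ has $|v|\le6\sqrt\Delta$. By Lemma 4(a), the first two moments of $v\cdot Z$ agree across groups, and its third absolute moments are $O(|v|^3)$. Since $F'''$ is bounded, $|S(\theta)|=O(\Delta^{3/2})$. The claim follows from (4) and $d_0\ge c\Delta$. ∎

## B Auxiliary Lemmas for Main Results

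### B.1 Auxiliary Lemma for the Upper Bounds

**Lemma 1.** Under Assumption 1, every $\theta=\theta^*+v$ satisfies:

(i) $|\operatorname{exc}(\theta)-\frac12\|v\|^2|\le\frac14(K\|v\|)^q$;

(ii) $|\operatorname{disp}(\theta)-T(v)|\le\frac12(K\|v\|)^q$;

(iii) $\operatorname{exc}(\theta)\ge\frac14\|v\|\min(\|v\|,r)$;

(iv) $|\operatorname{disp}(\theta)-\operatorname{disp}(\theta^*)-b\cdot v|\le(2K/r)\operatorname{exc}(\theta)$.

*Proof.* The second and third derivatives of $\psi$ and $\sigma$ have absolute value at most $1/4$. For an increment $u$, their second-order Taylor remainders are therefore at most
$$\min(u^2/4,\ |u|^3/24)\le|u|^q/4.$$
Take $u=v\cdot x$ and average. Since the loss has zero gradient at $\theta^*$, Assumption 1 gives (i) and (ii).

If $\|v\|\le r$, then $K^q\|v\|^{q-2}\le1$, so (i) implies (iii). Convexity along rays extends (iii) to $\|v\|>r$.

The first-order remainder of $\sigma$ is at most $\min(u^2/8,|u|/4)$. The left side of (iv) is thus at most $\min(K^2\|v\|^2/4,\ K\|v\|/2)$. Compare the first term with (iii) when $\|v\|\le r$, using $Kr\le1$. Compare the second term with (iii) otherwise. ∎

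### B.2 Auxiliary Lemmas for the Lower Bounds

We use the following published result, which is the two-prover protocol for 3-SAT with amplified soundness, written in matrix form.

**Theorem (Harrow and Montanaro [14], building on [15]).** Fix $\tau>0$. From a 3-CNF formula with $m$ clauses one can compute, in time $2^{\sqrt m\,\mathrm{polylog}\,m}$ and to any precision inverse-polynomial in $L$, a Hermitian matrix $0\preceq\Lambda\preceq I$ on $\mathbb C^L\otimes\mathbb C^L$ such that
$$h_{\rm Sep}(\Lambda)=\max_{|a|=|a'|=1}\langle a\otimes a',\Lambda(a\otimes a')\rangle$$
equals $1$ if the formula is satisfiable and is at most $\tau$ otherwise.

**Lemma 2.** Fix $\tau\in(0,1/2)$. In time $2^{\sqrt m\,\mathrm{polylog}\,m}$ one can compute a normalized rational tensor $B$ with $\operatorname{val}(B)\ge1/2$ if the formula is satisfiable, and $\operatorname{val}(B)\le\tau$ otherwise.

*Proof.* Apply the theorem with $\tau^2$. Identify complex vectors with their real and imaginary parts, and let $B$ represent the real trilinear form
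$$(a,a',u)\mapsto\tfrac23\operatorname{Re}\langle u,\Lambda^{1/2}(a\otimes a')\rangle.$$
Its value is $\frac23\sqrt{h_{\rm Sep}(\Lambda)}$. For fixed $u$, the form equals $\operatorname{Re}(a^\top Ca')$ for a complex matrix $C$ with $\|C\|_F\le\frac23|u|$. The corresponding real matrix has Frobenius norm $\sqrt2\|C\|_F\le0.95|u|$. Rounding the tensor to rationals, with total Frobenius error at most $\tau/10$, gives all three required bounds. ∎

**Lemma 3.** Fix $k$. In time polynomial in the dimension, one can list rational vectors whose uniform distribution has the same mixed moments as a standard Gaussian vector up to degree $2k$.

*Proof.* The first $2k$ moments of a standard Gaussian form an interior point of the convex hull of the curve $(t,\dots,t^{2k})$. Otherwise, a supporting hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. By density, this point lies in the convex hull of finitely many points of the curve with rational $t$. Its coordinates are integers, so the weights may be taken rational. This gives a fixed finite multiset of rationals with the required moments.

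Let the coordinates be $2k$-wise independent and uniform on this multiset. For an alphabet of prime size, a sample space of polynomial size is obtained by evaluating a random polynomial of degree below $2k$ over a large enough extension field and applying the trace. For a general alphabet, take the product of such spaces over its prime factors. A monomial of degree at most $2k$ involves at most $2k$ coordinates, so it has its Gaussian expectation. ∎

**Lemma 4.** Let $B$ be normalized and $R\ge1$. Let $(\nu,g,h)$ have standard Gaussian moments up to degree $2k$, where $k\ge4$. For a unit vector $v=(v_1,v_2,v_3)$, put $U_s=v\cdot\nu/R+v\cdot\xi_s$.

(a) For even $j\le k$, the $L^j$ norms of $v\cdot\nu$ and $v\cdot\xi_s$ are at most $j-1$, and that of $U_s$ is at most $\sqrt2(j-1)$. Moreover,
$$\mathbb EU_s=0,\qquad\mathbb EU_+^2=\mathbb EU_-^2,\qquad\mathbb EU_s^3=6s\,v_1^\top B(v_3)v_2.$$

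(b) For every $\eta>0$ there are $\tau>0$ and $k_0$, depending only on $\eta$ and $R$, such that $\operatorname{val}(B)\le\tau$ and $k\ge k_0$ imply, for every unit $v$,
$$\sup_z|\mathbb P(U_+\le z)-\mathbb P(U_-\le z)|\le\eta.$$

*Proof.* Let $\bar U_s$ be defined like $U_s$, but from exactly Gaussian vectors. All the variables in the statement are polynomials of degree at most two. Their first $k$ moments therefore agree with those of their Gaussian counterparts.

(a) We have
$$v\cdot\xi_s=v_1\cdot g+v_2\cdot h+s\,g^\top B(v_3)h.$$
This has mean zero and variance $|v_1|^2+|v_2|^2+\|B(v_3)\|_F^2\le1$. It is uncorrelated with $v\cdot\nu$. Gaussian hypercontractivity [19] states that $\|P\|_{L^j}\le(j-1)\|P\|_{L^2}$ for polynomials of degree at most two and $j\ge2$, which gives the norm bounds.

In the expansion of $\bar U_s^3$, every term is odd in $\nu$, $g$ or $h$, except for
$$6s(v_1\cdot g)(v_2\cdot h)\,g^\top B(v_3)h.$$
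The mean of this term is the stated third moment.

(b) Let $\omega_l\le\tau$ be the singular values of $B(v_3)$. Let $a_l$ and $a'_l$ be the coordinates of $v_1$ and $v_2$ in its left and right singular bases. Integrating first over $g$ and then over $h$ gives
$$\mathbb Ee^{it\bar U_s}=e^{-t^2/(2R^2)}\prod_l\frac1{\sqrt{1+t^2\omega_l^2}}\exp\left(-\frac{t^2(a_l^2+a_l'^2)+2is\,t^3\omega_la_la'_l}{2(1+t^2\omega_l^2)}\right).$$
Only the phase depends on $s$, and $\sum_l|a_la'_l|\le1$. Hence
$$|\mathbb Ee^{it\bar U_+}-\mathbb Ee^{it\bar U_-}|\le2\tau|t|^3,\qquad|\mathbb Ee^{it\bar U_s}|\le e^{-t^2/(2R^2)}.\tag{5}$$

Suppose (b) fails for some $\eta$ and $R$. Take a sequence of counterexamples, in any dimensions, with $\tau\to0$ and $k\to\infty$. By hypercontractivity, $|\mathbb E\bar U_s^j|\le(2j)^j$ for all $j$. Pass to a subsequence along which all these moments converge. The limiting moments obey the same bound, so by Carleman's criterion they determine a law $P_s$. By the method of moments, both $\bar U_s$ and $U_s$ converge weakly to $P_s$.

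The first inequality in (5) gives $P_+=P_-$. The second shows that this law has an integrable characteristic function, and hence a continuous distribution function. Weak convergence to such a law implies uniform convergence of distribution functions. The distance in (b) therefore tends to zero along the subsequence, a contradiction. ∎
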